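# Weight Decay Is a Complex $L_1$ Penalty: A Short Proof of the *spred* Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin and Wang (2023) showed that an $L_1$ penalty can be traded for weight decay on a product parametrization without changing the global or local minima, whatever the loss. We derive this theorem from one substitution: combine the two factors into a complex number and square it. The reparametrized objective becomes the original $L_1$ objective over complex parameters, with a loss that ignores their imaginary parts. The global and local equivalences then follow together, in both directions, with no inner minimization, rebalancing, or separate case for zero coordinates. The loss need not be continuous. The same substitution gives their theorems on variations and on group sparsity.

## 1 Introduction

The $L_1$ penalty is the standard route to sparse models, but its kink at zero makes it awkward for gradient descent. The *spred* method of Ziyin and Wang (2023) avoids the kink by writing each penalized parameter as a product $v=uw$ and replacing $2|v|$ with $u^2+w^2$. Its justification is that the two objectives have the same global minima (their Theorem 1) and the same local minima (their Theorem 2). We treat these two statements together as the main theorem.

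Existing proofs work with the multiplication map $(u,w)\mapsto uw$. This map loses information that the penalty depends on, so the objectives are related only by an inequality. One must then find the equality cases, show that every local minimum is among them, and move perturbations into them while staying near the point under study.

Our contribution is a proof that replaces these steps with an identity. Put $\zeta=(u+iw)^2/(2i)$. Then $\operatorname{Re}\zeta=uw$ and $2|\zeta|=u^2+w^2$, so

$$
L(uw)+\kappa(u^2+w^2)=L(\operatorname{Re}\zeta)+2\kappa|\zeta|
$$

at every point. Squaring is a continuous open surjection, so it preserves minima. On the right, an imaginary part costs something and gains nothing, so the minima are the real ones. Appendix A.1 writes out this argument in full.

## 2 Related Works

**Global Minima.** The link between quadratic and $L_1$ penalties goes back at least to Grandvalet (1998). Hoff (2017, Lemma 1) proves that the two objectives have equal infima for an arbitrary loss. Tibshirani (2021) also treats arbitrary losses and group penalties, and Poon and Peyré (2021) study the convex case. These results rest on the formula $\min_{uw=v}(u^2+w^2)=2|v|$.

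**Local Minima.** Hoff's lemma also states that local minima of the factored objective give local minima of the $L_1$ objective, and appeals to the openness of multiplication. That step needs a little more: the nearby factorizations must be *balanced*, meaning that they attain the minimum above. Ziyin and Wang (2023) obtain both directions from two lemmas and two perturbation arguments, one of which explicitly rebalances the factors. Kolb et al. (2026) give a general transfer theorem, in which nearby balanced factorizations come from lower hemicontinuity of a set-valued solution map. Kolb et al. (2025) treat more than two factors. Closest in spirit to our identity, Ouyang et al. (2024) use the linear coordinates $(u\pm w)/2$ to write the factored objective as the $L_1$ objective plus a remainder. For local minima they invoke the theorem of Ziyin and Wang.

**Changes of Variables.** Our ingredients are classical. That continuous open maps preserve local minima is used by Nouiehed and Razaviyayn (2018) and Levin et al. (2022), and we reprove it where needed. Complex squaring as a way to make a distance quadratic is the device of Levi-Civita (1920) in celestial mechanics. The imbalance $u^2-w^2$ is a familiar invariant of gradient flow (Du et al., 2018), and expressions of the form $\sqrt{v^2+d^2}$ occur in the associated mirror potentials (Woodworth et al., 2020; Jacobs and Burkholz, 2025). We have not seen complex squaring used to prove the present theorem.

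## 3 Theory

We first state the results and then give two examples. The proofs are in Appendix A and rely on none of the works above.

### 3.1 Landscape of the Reparametrized Loss

Let $L:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be any function, let $\alpha,\beta>0$, and put $\kappa=\sqrt{\alpha\beta}$. With $\odot$ the entrywise product and $V_d$ the unpenalized parameters, the two objectives are

$$
L_{L1}(V,V_d)=L(V,V_d)+2\kappa\|V\|_1,
$$

$$
L_{sr}(U,W,V_d)=L(U\odot W,V_d)+\alpha\|U\|_2^2+\beta\|W\|_2^2 .
$$

Call $(U,W)$ *balanced* if $\alpha U_j^2=\beta W_j^2$ for all $j$.

**Theorem 1** (Ziyin and Wang, Theorems 1 and 2). *A point $(U,W,V_d)$ is a global (respectively, local) minimum of $L_{sr}$ exactly when*

*(a) $(U,W)$ is balanced, and*

*(b) $(U\odot W,V_d)$ is a global (respectively, local) minimum of $L_{L1}$.*

*Moreover, (a) holds at every stationary point of $L_{sr}$.*

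A stationary point is one where $L_{sr}$ is differentiable with zero gradient. Ziyin and Wang write (a) as $|U_j|=|W_j|$, which is its form in the case $\alpha=\beta$ to which their proof reduces. Example 1 shows that the weights are necessary otherwise.

The next result says how far the factors must move to follow a change in the product. We hold $V_d$ fixed and omit it.

**Theorem 2** (Ziyin and Wang, Theorem 3). *Let $(U,W)$ be balanced, let $V=U\odot W$, and let $H\in\mathbb R^n$ be nonzero. For $t>0$ there are $\delta U,\delta W$ with*

$$
L_{sr}(U+\delta U,W+\delta W)=L_{L1}(V+tH)
$$

*such that, as $t\downarrow0$, both $\|\delta U\|$ and $\|\delta W\|$ are*

1. *$\Theta(t)$, if $H_j=0$ whenever $V_j=0$;*
2. *$\Theta(\sqrt t)$ otherwise.*

For differentiable $L$, the first case holds exactly when $t\mapsto L_{L1}(V+tH)$ has a two-sided derivative at $0$. This is the dichotomy in the original statement.

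Finally, a whole group of parameters can share one scalar factor.

**Theorem 3** (Ziyin and Wang, Theorem 4). *A point $(u,W,V_d)$, with $u\in\mathbb R$, globally minimizes $L(uW,V_d)+\alpha u^2+\beta\|W\|_2^2$ exactly when $\alpha u^2=\beta\|W\|_2^2$ and $(uW,V_d)$ globally minimizes $L(V,V_d)+2\kappa\|V\|_2$.*

The original group objective is printed with coefficient $\kappa$. The case $n=1$ of Theorem 1 shows that it should be $2\kappa$.

### 3.2 Examples

Both examples have $n=1$ and $\kappa=1$. We write $z=\sqrt\alpha\,u+i\sqrt\beta\,w$ and $\zeta=z^2/(2i)$.

**Example 1** (unequal weight decay). Take $L(v)=(v-2)^2$, $\alpha=4$ and $\beta=1/4$. Then $L_{sr}=(\operatorname{Re}\zeta-2)^2+2|\zeta|$, whose only minimum is $\zeta=1$, with value $3$. The square roots $z=\pm(1+i)$ give $(u,w)=\pm(1/2,2)$. The factorization $(1,1)$ has $|u|=|w|$ but the larger value $21/4$.

**Example 2** (a zero coordinate). Take $L(v)=(v-c)^2$ and $\alpha=\beta=1$. The balanced points form the two diagonals $u=\pm w$, which cross at the origin. Squaring maps this cross onto the real axis, where the objective is $(v-c)^2+2|v|$. The origin is therefore a local minimum exactly when $|c|\le1$. The crossing needs no special treatment, because squaring is open there too.

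## 4 Discussion

The proof is short because the complex square keeps both the product and the imbalance, and these two numbers determine the objective. The table shows what becomes of the steps in earlier proofs.

| Earlier step | In the variable $\zeta$ |
|---|---|
| Minimize the penalty over all factorizations and find the equality cases | The penalty is already $2\kappa\lVert\zeta\rVert_1$ |
| Construct nearby balanced factorizations, tracking signs and zeros, or verify hemicontinuity | Squaring is open |
| Rescale to rule out unbalanced minima, and rebalance an unbalanced competitor | Shrink $\operatorname{Im}\zeta$ |

The inequality $|\zeta|\ge|\operatorname{Re}\zeta|$ is the AM–GM inequality in these coordinates. For the global statement in isolation, the usual AM–GM argument is equally short. The saving is in the full theorem, whose four implications become one chain of two equivalences. The substitution is specific to two factors, so it does not replace the framework of Kolb et al. (2026) for deeper parametrizations.

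## A Proof

### A.1 Proof of Theorem 1

Put $z_j=\sqrt\alpha\,U_j+i\sqrt\beta\,W_j$ and define $S(U,W,V_d)=(\zeta,V_d)\in\mathbb C^n\times\mathbb R^m$ by

$$
\zeta_j=\frac{z_j^2}{2i\kappa}=U_jW_j+i\,\frac{\beta W_j^2-\alpha U_j^2}{2\kappa}. \tag{1}
$$

Thus $\operatorname{Re}\zeta=U\odot W$, and (a) says that $\zeta$ is real. Since $2\kappa|\zeta_j|=|z_j|^2=\alpha U_j^2+\beta W_j^2$,

$$
L_{sr}=F\circ S,\qquad F(\zeta,V_d):=L(\operatorname{Re}\zeta,V_d)+2\kappa\sum_j|\zeta_j|. \tag{2}
$$

*From $L_{sr}$ to $F$.* Complex squaring is continuous and onto. It is also open: if $|a^2-b^2|=|a-b|\,|a+b|<\varepsilon^2$, then one of the roots $\pm a$ of $a^2$ lies within $\varepsilon$ of $b$. Coordinate by coordinate, $S$ inherits these three properties. Hence the images of the neighborhoods of a point $p$ are exactly the neighborhoods of $S(p)$, and the image of the whole space is the whole space. By (2), $p$ is a local (global) minimum of $L_{sr}$ if and only if $S(p)$ is a local (global) minimum of $F$.

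*From $F$ to $L_{L1}$.* With the other real coordinates fixed, $F$ is strictly increasing in each $|\operatorname{Im}\zeta_j|$, so all its local minima are real. Dropping imaginary parts never increases $F$, and it maps every ball with a real center into itself. So a real point is a local (global) minimum of $F$ if and only if it is one among real points, where $F=L_{L1}$. This proves both equivalences.

*Stationary points.* If $\operatorname{Im}\zeta_j\ne0$, then $z_j\neq0$, so squaring has a smooth local inverse at $z_j$. The path $\zeta_j+it$, with all other coordinates fixed, therefore lifts to a smooth path through $(U,W,V_d)$. By (2), the derivative of $L_{sr}$ along it at $t=0$ is $2\kappa\operatorname{Im}\zeta_j/|\zeta_j|\neq0$. So the point is not stationary. $\square$

### A.2 Proof of Theorem 2

By (1), $z_j^2=2i\kappa V_j$. Let $z_j'$ be a square root of $2i\kappa(V_j+tH_j)$ nearest to $z_j$, and define the variations by

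$$
z_j'-z_j=\sqrt\alpha\,\delta U_j+i\sqrt\beta\,\delta W_j .
$$

The two losses agree by (2). Also

$$
|z_j'-z_j|\,|z_j'+z_j|=2\kappa t|H_j|,
$$

and the first factor is at most the second, so $z_j'\to z_j$.

If $V_j\ne0$, the second factor tends to $2|z_j|>0$, so $|z'_j-z_j|=\Theta(t|H_j|)$. If $V_j=0$, the factors are equal, so $|z'_j-z_j|=\sqrt{2\kappa t|H_j|}$.

For small $t$, the numbers $V_j$ and $V_j+tH_j$ do not have opposite signs. Then $z_j$ and $z_j'$ lie on a common diagonal $\operatorname{Re}z=\pm\operatorname{Im}z$, which gives

$$
\sqrt\alpha\,|\delta U_j|=\sqrt\beta\,|\delta W_j|=|z_j'-z_j|/\sqrt2 .
$$

Taking norms proves both cases. $\square$

### A.3 Proof of Theorem 3

Write $W=we$ with $w\in\mathbb R$ and $e$ a unit vector, and apply (1) to the scalar pair $(u,w)$. Put

$$
V=uW=(\operatorname{Re}\zeta)\,e,\qquad D=\operatorname{Im}\zeta=\frac{\beta\|W\|_2^2-\alpha u^2}{2\kappa}.
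$$

As in (2), the factored objective equals

$$
L(V,V_d)+2\kappa\sqrt{\|V\|_2^2+D^2}. \tag{3}
$$

Every pair $(V,D)$ occurs: write $V=ve$ and take a square root of $2i\kappa(v+iD)$. Hence $(u,W,V_d)$ is a global minimum exactly when $(V,D,V_d)$ globally minimizes (3). Since (3) is strictly increasing in $|D|$, this holds exactly when $D=0$ and $(V,V_d)$ globally minimizes $L(V,V_d)+2\kappa\|V\|_2$. $\square$
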